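# Sampling stiff SDEs with one-sided Lipschitz drift: a tamed scheme with cost polynomial in the entropy production, and exponential lower bounds far from equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the size of a one-sided Lipschitz drift is an intrinsic obstacle to simulating a stochastic differential equation. The answer is governed by the entropy production rate $\sigma^2$ of the solution. We introduce an explicit tamed Euler scheme, preconditioned by an ellipsoid computed from drift evaluations. It reaches accuracy $\varepsilon$ in total variation over a finite horizon at a cost polynomial in $d$, $\sigma$ and $1/\varepsilon$. The size $\Lambda$ of the drift enters only through an additive term $O(d^3\log\Lambda)$. No potential, growth condition, slow–fast splitting or scale separation is assumed. For strongly monotone drift, the scheme samples the invariant law from a deterministic start at the same cost, where $\sigma^2$ is now the stationary entropy production. This extends polynomial-time log-concave sampling to non-equilibrium steady states. Conversely, every algorithm needs $\sigma^{1-\eta}$ evaluations already in dimension $O_\eta(\log\sigma)$, even for a strongly convex potential plus a known linear rotation. For explicitly given drifts of this form, sampling is NP-hard.

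## 1. Introduction

We consider the equation
$$dX_t=-h(X_t)\,dt+\sqrt2\,dB_t \tag{SDE}$$
in $\mathbb R^d$, where $h$ is one-sided Lipschitz but may be very large and grow super-linearly. Any constant scalar volatility reduces to this form by rescaling. If $h=\nabla u$, then (SDE) is the Langevin equation, with invariant density proportional to $e^{-u}$. Otherwise its invariant law $\pi_h$ is a *non-equilibrium steady state*. There is then no general formula for the density, so Metropolis corrections and proximal samplers are unavailable.

Lytras and Ntousis [22] prove finite-time error estimates in relative entropy and total variation for tamed discretizations of (SDE) with general drift. They deduce sampling guarantees when $h$ is a gradient. If $h$ and its Jacobian are bounded by $L(1+|x|^{2\ell})$, their step size is $O(L^{-2})$, and their complexity in relative entropy is $\widetilde O(d^{3(\ell+1)/2}\varepsilon^{-1/2})$. The stability of (SDE) itself depends on neither $L$ nor $\ell$. This leads to the following question.

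> *Must the cost of simulating an SDE with one-sided Lipschitz drift, or of sampling its invariant law, grow polynomially with the size of the drift? If not, which quantity determines it?*

**Tamed and stiff integrators.** Taming [15, 23, 7] and adaptive time-stepping [13] prevent the explosion of the Euler scheme, but the resulting error constants grow with the drift. Implicit schemes are stable at large step sizes, yet they can produce the wrong slow dynamics because they misrepresent the fluctuations of the fast variables [18]. Multiscale methods [11, 12, 24, 17] overcome this when the stiff structure is given.

**Polynomial-time sampling.** For gradients of convex functions, the theory initiated by Dyer, Frieze and Kannan [10, 20] samples the invariant law in time polynomial in the dimension and in the *logarithm* of the condition number. In optimization, the corresponding result extends from convex functions to monotone maps through the ellipsoid method. We show that in sampling it does not extend in general, and that it does extend when the entropy production is polynomially bounded.

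**Our contributions.**

1. **A finite-time error estimate that is uniform in the stiffness.** A preconditioned tamed Euler scheme satisfies a total variation bound in which the entropy production replaces all growth and local Lipschitz constants (Theorem 1).
2. **Polynomial-time sampling of non-equilibrium steady states.** For strongly monotone drift, only the stationary entropy production matters, and no warm start is needed (Theorem 2).
3. **An exponential separation from log-concave sampling.** Polynomial dependence on the entropy production is necessary for every algorithm. In particular, strongly monotone drifts can require $2^{\Omega(d)}$ evaluations where gradient drifts of the same size require $\mathrm{poly}(d)$ (Theorem 3).
4. **Computational hardness.** The obstruction persists for drifts given by a formula (Theorem 4).

**Organization of the paper.** Section 2 gives the assumptions. Section 3 defines the scheme, states the results and compares them with earlier work. Section 4 presents the main steps and derives Theorems 1 and 2 from them. Appendices A–C prove those steps, and Appendix D proves the lower bounds.

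## 2. Preliminaries and Blanket Assumptions

### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $\|\cdot\|$ for the Hilbert–Schmidt norm. Total variation is $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. Under $\mathbb E_\rho$, the variable $X$ has law $\rho$. The semigroup of (SDE) is $(P_t)$. The letter $C$ denotes absolute constants that may change from line to line.

Except in Theorem 4, algorithms use exact real arithmetic and random variables, and access $h$ by evaluating it at points of their choice.

### 2.2. Assumptions on the drift

- **(A1) Regularity.** $h\in C^1(\mathbb R^d;\mathbb R^d)$.
- **(A2) One-sided Lipschitz continuity.** For some $K\ge0$ and all $x,y$, $\ \langle h(x)-h(y),x-y\rangle\ge-K|x-y|^2$.
- **(A3) Weak dissipativity.** For some $b\ge0$ and all $x$, $\ \langle h(x),x\rangle\ge-b$.

These are weaker than the structural assumptions of [22]. Under (A1) and (A2), (SDE) has a unique global solution. For bounded continuous $\psi$, the function $P_t\psi$ is a classical $C^{1,2}$ solution of the backward equation for $t>0$, and is continuous at $t=0$ [19, Ch. 2]. Moreover,
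$$\operatorname{Lip}(P_t\psi)\le e^{Kt}\operatorname{Lip}(\psi),\qquad \operatorname{Lip}(P_t\psi)\le (K+1/t)^{1/2}\sup|\psi|. \tag{2.1}$$
The first bound follows from synchronous coupling. The second follows from Pinsker's inequality and Wang's log-Harnack inequality [25],
$$\mathrm{KL}(\delta_xP_t\,\|\,\delta_yP_t)\le \frac{K|x-y|^2}{2(1-e^{-2Kt})},$$
which is read as a limit when $K=0$.

### 2.3. Entropy production and sampling

A probability measure $\rho$ has *current velocity* $v\in L^2(\rho;\mathbb R^d)$ if
$$\mathbb E_\rho[\operatorname{div}F-\langle h,F\rangle]=\mathbb E_\rho\langle v,F\rangle\qquad\text{for all }F\in C_c^1(\mathbb R^d;\mathbb R^d). \tag{2.2}$$
In other words, $v=-h-\nabla\log\rho$. Its *entropy production rate* [16] is
$$\mathcal E(\rho)=\mathbb E_\rho|h+\nabla\log\rho|^2,$$
and we set $\mathcal E(\rho)=\infty$ if no such $v$ exists. When $h=\nabla u$, this is the Fisher information of $\rho$ relative to $\pi_h$.

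For the sampling results we use the analogue of strong convexity.

- **(A4) Strong monotonicity.** $h(0)=0$, and $\langle h(x)-h(y),x-y\rangle\ge|x-y|^2$ for all $x,y$.

This implies (A2) and (A3) with $K=b=0$. The invariant law $\pi_h$ is then unique, has all moments, and satisfies $\mathbb E_{\pi_h}|X|^2\le\mathbb E_{\pi_h}\langle h(X),X\rangle\le d$.

If $h\in L^2(\pi_h)$, then $-\nabla\log\pi_h$ is the orthogonal projection of $h$ onto the closure of $\{\nabla u:u\in C_c^\infty\}$ in $L^2(\pi_h)$ [5, §3.1]. Thus $\mathcal E(\pi_h)$ is the squared distance from $h$ to the gradient fields. In particular,
$$\mathcal E(\pi_h)\le\mathbb E_{\pi_h}|h-\nabla u|^2 \tag{2.3}$$
for every $u\in C^1$ whose gradient grows polynomially.

The entropy production can be small even when the rotational part of $h$ is stiff. For example, let $h(x)=(\kappa x_1+\sqrt\kappa x_2,\ x_2-\sqrt\kappa x_1)$ with $\kappa\ge1$. This field differs from a gradient by $(0,-2\sqrt\kappa x_1)$, so $\mathcal E(\pi_h)\le 8$ for every $\kappa$.

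## 3. The tamed scheme and main results

Fix $\sigma\ge0$, $R\ge1$ and a horizon $T>0$. A law $\rho$ is called **admissible** if
$$\mathcal E(\rho)\le\sigma^2\quad\text{and}\quad\mathbb E_\rho|X|^2\le R^2 .$$
We set
$$\Lambda=\sup_{|x|\le2R}|h(x)|,\qquad Q=2+d+K+b+R+\sigma+T .$$
The stiffness is measured by $\Lambda$, which the algorithm does not need to know. Under the growth condition of [22], $\log(2+\Lambda)=O(\log(2+L)+\ell\log(2R))$.

### 3.1. The rounded tamed Euler scheme

Let
$$H(x)=h(x)+(K+1)x,\qquad \Gamma=d+\sigma^2+(K+1)^2R^2 .$$

We use the shallow-cut lemma [14, §3.3]. Given an ellipsoid $c+S\mathbb B$ and a vector $n\neq0$, it provides an explicit ellipsoid containing
$$(c+S\mathbb B)\cap\{x:\langle n,x-c\rangle\le|S^\top n|/(2d)\},$$
whose volume is at most $e^{-1/(Cd)}$ times that of $c+S\mathbb B$. We call this update a *cut with normal $n$*.

**Rounding.** Start from $c=0$ and $S=2RI$. In each round, inspect the $2d$ test points $z=c\pm Se_i/(4d)$.

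- If some test point has $|z|>2R$, cut with normal $z$.
- Otherwise, if some test point has $|S^\top H(z)|>8d\Gamma$, cut with normal $H(z)$.
- Otherwise stop.

With the final matrix $S$, define
$$M_r=\big(I+r^2(SS^\top)^{-1}\big)^{-1},\qquad 0\le r\le1 .$$

**Iteration.** Fix $r,\lambda\in(0,1]$, write $M=M_r$, and put $t_0=0$. With independent standard Gaussian vectors $\xi_n$, set
$$\begin{aligned}
\gamma_n&=\min\Big\{\frac{\lambda}{1+|M^{1/2}h(\widehat X_n)|},\ T-t_n\Big\},\qquad t_{n+1}=t_n+\gamma_n,\\
\widehat X_{n+1}&=\widehat X_n-\gamma_nMh(\widehat X_n)+(2\gamma_nM)^{1/2}\xi_{n+1}.
\end{aligned}\tag{RTE}$$
Stop when $t_n=T$ or $n=\lceil\lambda^{-2}\rceil$, and output $\widehat X=\widehat X_n+\lambda^{1/18}M^{1/2}\xi_{n+1}$.

**Remark 1.** The drift increment is the usual tamed one, but the clock and the noise are tamed with it, as in adaptive schemes [13]. The matrix $M_r$ slows down the directions in which the ellipsoid is thinner than $r$. It is close to the identity in much wider directions.

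### 3.2. Finite-time TV error estimate against the underlying SDE

**Theorem 1.** *Assume (A1)–(A3), and suppose that $\mu P_t$ is admissible for every $t\in[0,T]$. Then the rounding stops after at most $Cd^3\log(2R(2+\Lambda))$ evaluations of $h$. If $\widehat X_0\sim\mu$, then for all $r,\lambda\in(0,1]$,*
$$\mathrm{TV}\big(\operatorname{Law}(\widehat X),\mu P_T\big)\le Q^Cr^{1/8}+(Q/r)^C\lambda^{1/18}.$$
*In particular, accuracy $\varepsilon\in(0,1)$ costs at most $Cd^3\log(2+\Lambda)+(Q/\varepsilon)^C$ evaluations, with $\mathrm{poly}(d)$ arithmetic operations per evaluation.*

The theorem allows non-monotone drifts, and its dependence on $K$ and $T$ is polynomial. Its hypothesis excludes a deterministic initial condition. The next result starts from a point and makes no assumption on the transient.

### 3.3. Sampling specialization

**Theorem 2.** *Assume (A1), (A4) and $\mathcal E(\pi_h)\le\sigma^2$. Take $K=b=0$ and $R=\sqrt d$. For each $\varepsilon\in(0,1)$ there are $T,r,\lambda$, depending only on $d,\sigma,\varepsilon$, such that (RTE) started at $0$ satisfies*
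$$\mathrm{TV}\big(\operatorname{Law}(\widehat X),\pi_h\big)\le\varepsilon .$$
*The total number of evaluations of $h$ is at most*
$$Cd^3\log(2+\Lambda)+\Big(\frac{2+d+\sigma}{\varepsilon}\Big)^C .$$

### 3.4. Lower bounds

Both lower bounds concern drifts of the form
$$h(x)=x+\nabla W(x)+Ax,\qquad W\text{ convex},\quad \nabla W(0)=0,\quad A^\top=-A . \tag{3.1}$$
These satisfy (A4).

**Theorem 3.** *Let $\eta\in(0,1)$. For every sufficiently large $\sigma$, there are a dimension $d\le C_\eta\log\sigma$, a matrix $A$, and a family of smooth drifts (3.1) with the following properties.*

1. *Every drift in the family is $\sigma$-Lipschitz and satisfies $\mathcal E(\pi_h)\le\sigma^2$.*
2. *Every randomized adaptive algorithm that makes at most $\sigma^{1-\eta}$ evaluations has an output law at total variation distance more than $1/3$ from $\pi_h$, for some $h$ in the family.*

*This holds even if the algorithm knows $A$ and each evaluation returns $W$ and all its derivatives at the query point.*

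If the term $Ax$ is deleted from these drifts, Theorem 2 samples their invariant laws with $(\log\sigma)^{O(1)}$ evaluations. The lower bound also applies to finite-time simulation, because (A4) and (2.1) give $\mathrm{TV}(\delta_0P_{\log d},\pi_h)\le C/\sqrt d$.

**Theorem 4.** *Consider drifts (3.1) with $W(x)=\kappa(\langle x,Gx\rangle-q_0)_+^3$, where $G$ is positive semidefinite, $\kappa,q_0>0$, and all data are rational and written in binary. Suppose that a randomized polynomial-time algorithm outputs, for each such drift, a point that can be coupled with a sample of $\pi_h$ so that their distance is at most $1$ with probability at least $9/10$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

### 3.5. Comparison with related literature

*Comparison with tamed and exact schemes.* The bounds in [7, 22, 21] depend at least polynomially on the growth constants of the drift. The exact method of Blanchet, Jin and Liu [4] uses short transitions whose length is set by bounds on the coefficients. Theorem 1 reduces the dependence on $L$ and $\ell$ exponentially when the entropy production is polynomially bounded. Theorem 3 shows that no method can do so for all drifts.

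*Comparison with multiscale methods.* Slowing down fast variables is the principle behind seamless multiscale methods [12]; see also [11, 24]. Those methods start from an explicit stiff parameter and a separation of scales. Laurent [17] obtains uniform weak accuracy for a quadratic penalty around a known manifold. Here the stiff directions are found from drift evaluations, and there may be $d$ scales with no gap between them.

*Comparison with log-concave sampling.* For gradient drift, the conclusion of Theorem 2 is classical [10, 20], with much better exponents; see [9] for recent bounds in the well-conditioned case. To our knowledge, Theorem 2 is the first bound polynomial in $d$ and $\log\Lambda$ for a general class of non-gradient drifts.

*Comparison of lower bounds.* Bounds linear in the condition number are known for strongly monotone equations [26], but they need a dimension that grows with the condition number. In the logarithmic dimension of Theorem 3, the ellipsoid method solves such equations at polylogarithmic cost. Our proofs borrow the hidden cap used in oracle lower bounds for convex bodies [6], and the hardness of robust convex constraints [3]. The new point is that a fast rotation makes the diffusion enforce such a constraint.

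*Limitations.* The upper bounds are complexity statements. Their exponents are large, and their dependence on $\varepsilon$ is much worse than that of [22] for non-stiff problems. Theorems 2 and 3 determine the dependence on $\sigma$ only up to a polynomial.

## 4. Proof outline and technical innovations

We write $x\lesssim y$ for $x\le Q^Cy$. In this section and in Appendices A–C, we assume (A1)–(A3) and that an admissible law exists.

### 4.1. Drift evaluations locate every admissible law

The starting point is the inequality
$$\mathbb E_\rho\langle H(x),X-x\rangle_+\le\Gamma\qquad\text{for all }x\in\mathbb R^d\text{ and all admissible }\rho. \tag{4.1}$$
Every evaluation of the drift is therefore an approximate cutting plane for $\rho$, although $\rho$ need not be log-concave.

**Proposition 1 (Rounding).** *The rounding stops within the number of evaluations stated in Theorem 1, with $|c|\le2R$ and $|S^{-1}c|\le181\Gamma+80b$. For every admissible $\rho$ with mean $\bar x$, and all $p,x\in\mathbb R^d$,*
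$$\mathbb E_\rho|\langle p,X-c\rangle|\le4|S^\top p|, \tag{4.2}$$
$$|S^{-1}(x-c)|\le90\Gamma+40\langle H(x),x-\bar x\rangle, \tag{4.3}$$
$$|S^\top H(x)|\le4d^{3/2}\Big[\langle H(x),x-c\rangle+8d\Gamma\big(1+|S^{-1}(x-c)|\big)\Big]. \tag{4.4}$$

Define the norm $|x|_r^2=\langle x,M_r^{-1}x\rangle=|x|^2+r^2|S^{-1}x|^2$. By Proposition 1, every admissible law satisfies
$$\mathbb E_\rho|S^{-1}(X-c)|\le4d,\qquad \mathbb E_\rho|X|_r\le R+4d+181\Gamma+80b. \tag{4.5}$$

### 4.2. The slowed process and its local error

Let $(P_t^r)$ be the semigroup of
$$dX_t=-M_rh(X_t)\,dt+(2M_r)^{1/2}dB_t ,\tag{4.6}$$
so that $P^0=P$. In the coordinates $y=M_r^{-1/2}x$, equation (4.6) is (SDE) with drift
$$f(y)=M_r^{1/2}h(M_r^{1/2}y).$$
Since $M_r\preceq I$, this drift satisfies (A1)–(A3) with the same constants. Hence (2.1) holds for $P^r$ in the norm $|\cdot|_r$. In these coordinates an admissible law satisfies (2.2) with drift $f$ and current $M_r^{1/2}v$, whose $L^2$ norm is still at most $\sigma$.

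When $h$ is not a gradient, changing the mobility changes the invariant law. We have no bound on the entropy production of the slowed process, and $M_r$ may be exponentially ill-conditioned. We therefore compare only mobilities within a constant factor of each other, over a short time, and measure every error under an admissible law of the original equation.

Let $\mathcal B_r$ be the set of functions that are bounded by $1$ and are $1$-Lipschitz for $|\cdot|_r$.

**Proposition 2 (Local error).** *Let $0<\tau\le1/(2K+2)$ and $r=\tau^4$. Let $0\le r'\le r$ satisfy $M_{r'}\preceq256M_r$. For each $\psi\in\mathcal B_r$ there is $\psi'\in\mathcal B_{r'}$ such that, for every admissible $\rho$,*
$$\mathbb E_\rho|\psi-\psi'|\lesssim r,\qquad \big|\mathbb E_\rho[P^r_\tau\psi-P^{r'}_\tau\psi']\big|\lesssim\tau^{3/2}.$$

### 4.3. Telescoping over scales and over time

**Proposition 3 (Uniform averaging).** *If $\rho_t=\mu P_t$ is admissible for all $t\in[0,T]$, then*
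$$\mathrm{TV}(\mu P_T^r,\mu P_T)\lesssim r^{1/8}.$$

*Proof.* Put $\tau=r^{1/4}$. We may assume $\tau\le1/(2K+2)$, since otherwise the claim is trivial. Define
$$e(r,\tau)=\sup_{0\le t\le T-\tau}\ \sup_{\psi\in\mathcal B_r}|\rho_tP^r_\tau\psi-\rho_{t+\tau}\psi| ,$$
with $e(r,\tau)=0$ if $T<\tau$. Then $e(0,\tau)=0$. In the setting of Proposition 2,
$$e(r,\tau)\le e(r',\tau)+Q^C\tau^{3/2}.$$
Splitting the time interval in two and using (2.1) gives
$$e(r',\tau)\le2e^{K\tau/2}\,e(r',\tau/2).$$

Let $\tau_k=2^{-k}\tau$, $r_k=\tau_k^4$ and $e_k=e(r_k,\tau_k)/\tau_k$. Since $M_{r_{k+1}}\preceq256M_{r_k}$, we obtain
$$e_k\le e^{K\tau_k/2}e_{k+1}+Q^C\sqrt{\tau_k}.$$
For large $k$ we also have $I\preceq256M_{r_k}$. We may then take $r'=0$, which gives $e_k\le Q^C\sqrt{\tau_k}$. Summing the recursion yields a bound that does not depend on the number of scales:
$$e(r,\tau)\lesssim\tau^{3/2}. \tag{4.7}$$

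To pass to total variation we treat the last step separately, as in [22]. Let $\psi$ be continuous with $|\psi|\le1$. The backward equation, (2.2) with a cutoff, and (2.1) give, for admissible $\rho$ and $s\le1$,
$$|\rho P_s^r\psi-\rho\psi|\le\sigma\int_0^s(K+1/t)^{1/2}dt\lesssim\sqrt s . \tag{4.8}$$
This also holds for $r=0$.

Write $T=n\tau+s$, with $s\in[\tau,2\tau)$ if $T\ge\tau$, and with $n=0$ otherwise. Then
$$\mu P^r_T\psi-\rho_T\psi=\sum_{j=0}^{n-1}\big(\rho_{j\tau}P^r_\tau-\rho_{(j+1)\tau}\big)P^r_{T-(j+1)\tau}\psi+\rho_{n\tau}(P^r_s-P_s)\psi .$$
By (2.1), (4.7) and (4.8), the absolute value of the right side is
$$\lesssim\tau^{3/2}\sum_{k=1}^n\Big(1+K+\frac1{k\tau}\Big)^{1/2}+\sqrt\tau\lesssim\sqrt\tau=r^{1/8}.\qquad\square$$

### 4.4. Discretization of the slowed process

The drift $f$ may still have an arbitrarily large Lipschitz constant. However, (4.4) is an inequality of the type used by Cépa [8] for multivalued equations. It bounds the expected time integral of $|f|$, and this is enough for (RTE). Let $\mathcal G=N(0,\lambda^{1/9}M_r)$.

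**Proposition 4 (Discretization).** *If $\widehat X_0=x$ with $|x|_r\le1/r$, and $\rho$ is admissible, then*
$$\mathrm{TV}\big(\operatorname{Law}(\widehat X),(\delta_xP_T^r)*\mathcal G\big)+\mathrm{TV}(\rho*\mathcal G,\rho)\le(Q/r)^C\lambda^{1/18}.$$

### 4.5. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* By (4.5), $\mu(|x|_r>1/r)\lesssim r$. Integrate Proposition 4 over the remaining initial points, with $\rho=\mu P_T$, and apply Proposition 3. This gives the error bound. For the complexity statement, choose first $r$ and then $\lambda$ as sufficiently large fixed powers of $\varepsilon/Q$. $\square$

*Proof of Theorem 2.* The law $\pi_h$ is admissible, so Proposition 3 gives $\mathrm{TV}(\pi_hP_T^r,\pi_h)\lesssim r^{1/8}$. It remains to show that the slowed process forgets its starting point.

Let $T\ge2$. Let $X$ and $X'$ solve (4.6) with the same noise, starting from $0$ and $x$ respectively. By (A4),
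$$\tfrac{d}{dt}|X_t-X'_t|_r^2\le-2|X_t-X'_t|^2 .$$
Thus $|X_t-X_t'|_r$ is nonincreasing, and the average of $|X_t-X'_t|$ over $[0,T-1]$ is at most $|x|_r/\sqrt T$.

Itô's formula for $|X'_t|_r^2$ gives $\mathbb E|X'_t|^2\le|x|_r^2+2dT$. Next apply it to $|X'_t-\bar x|_r^2$, where $\bar x$ is the mean of $\pi_h$, and use (4.3) and (4.5). After localization this gives
$$\int_0^{T}\mathbb E|S^{-1}(X'_t-c)|\,dt\lesssim1+|x|_r^2 .$$
The same bound holds for $X$. Since $|z|_r\le|z|+r|S^{-1}z|$, it follows that
$$\mathbb E|X_{T-1}-X'_{T-1}|_r\le|x|_r/\sqrt T+Q^Cr(1+|x|_r^2).$$

Apply (2.1) over the last unit of time. Integrate over $x\sim\pi_h$, discarding the set $\{|x|_r>r^{-1/4}\}$. By (4.5),
$$\mathrm{TV}(\delta_0P_T^r,\pi_hP_T^r)\le(2+d+\sigma)^C\,T^{-1/2}+Q^Cr^{1/4}.$$
Together with Proposition 4, this bounds the total error by
$$(2+d+\sigma)^CT^{-1/2}+Q^Cr^{1/8}+(Q/r)^C\lambda^{1/18}.$$
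Choose $T$, $1/r$ and $1/\lambda$, in that order, as sufficiently large fixed powers of $(2+d+\sigma)/\varepsilon$. $\square$

## Appendix A. Drift Properties and Rounding

Throughout the appendices, $\zeta\in C_c^\infty$ denotes a cutoff with $0\le\zeta\le1$ and $|\nabla\zeta|\le1/2$. To *remove the cutoff* means to let $\zeta\uparrow1$ with $\sup|\nabla\zeta|\to0$.

**Lemma A.1.** *Let $\rho$ be admissible, and let $g\in C^1(\mathbb R^d;[0,1])$ have bounded gradient. Then for every $x$,*
$$\mathbb E_\rho\big[g(X)\langle H(x),X-x\rangle\big]\le\Gamma+\mathbb E_\rho\langle\nabla g(X),X-x\rangle . \tag{A.1}$$
*Moreover, (4.1) holds.*

*Proof.* Identity (2.2) holds with $h$ and $v$ replaced by $H$ and $v_H=v-(K+1)X$. We have $d+\frac14\mathbb E_\rho|v_H|^2\le\Gamma$. Taking $F(z)=\zeta(z)g(z)(z-x)$ gives
$$\mathbb E_\rho\big[\zeta g\,\langle H(X)+v_H,X-x\rangle\big]=\mathbb E_\rho\big[d\,\zeta g+\langle\nabla(\zeta g),X-x\rangle\big].$$
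By (A2), $H$ is $1$-strongly monotone, so
$$\langle H(X)+v_H,X-x\rangle\ge\langle H(x),X-x\rangle-\tfrac14|v_H|^2 .$$
Removing the cutoff proves (A.1).

Now let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Take $g(z)=\chi(k\langle H(x),z-x\rangle)$. Then $\langle\nabla g(z),z-x\rangle=t\chi'(t)$ with $t=k\langle H(x),z-x\rangle$. This is uniformly bounded and tends to zero pointwise as $k\to\infty$. Dominated convergence gives (4.1). $\square$

### Proof of Proposition 1

**Termination.** Define
$$\mathcal K=\{z\in2R\mathbb B:\ \langle H(x),z-x\rangle\le2\Gamma\ \text{ for all }x\in2R\mathbb B\}.$$
Every cut retains $\mathcal K$. Indeed, let $z$ be the test point and $n$ the normal. For either kind of cut, each $x\in\mathcal K$ satisfies $\langle n,x-z\rangle\le|S^\top n|/(4d)$. Also $\langle n,z-c\rangle\le|S^\top n|/(4d)$.

By (4.1), $\langle H(x),\bar x-x\rangle\le\Gamma$ for all $x$. Furthermore $|\bar x|\le R$, and $|H|\le(2+\Lambda)\Gamma$ on $2R\mathbb B$. Hence $\mathcal K$ contains the ball of radius $1/(2+\Lambda)$ about $\bar x$. Comparing volumes, there are at most $Cd^2\log(2R(2+\Lambda))$ rounds, each with at most $2d$ evaluations. At termination $c$ is the midpoint of two test points in $2R\mathbb B$, so $|c|\le2R$.

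**Proof of (4.2).** Let $g$ be measurable with $0\le g\le2$ and $\mathbb E_\rho g=1$. By (4.1),
$$\mathbb E_\rho[g(X)X]\in\mathcal K\subset c+S\mathbb B .$$
For a unit vector $e$, let $l(z)=\langle e,S^{-1}(z-c)\rangle$. Then $|\mathbb E_\rho[gl]|\le1$. The choice $g=1$ gives $|\mathbb E_\rho l|\le1$. The choice $g=1+\mathbf 1_{\{l>0\}}-\rho(l>0)$ then gives $\mathbb E_\rho l_+\le2$. The same holds for $-l$, so $\mathbb E_\rho|l|\le4$. This is (4.2).

**Proof of (4.3).** Let $D=|S^{-1}(x-c)|$, and choose $e$ so that $l(x)=D$. If $D\le10$, the claim follows from $\langle H(x),x-\bar x\rangle\ge-\Gamma$.

Otherwise, take a nondecreasing $C^1$ function $\chi$ that rises from $0$ to $1$ on $[-10,10]$ and satisfies $\chi'\ge1/20$ on $[-8,8]$. Put $g=\chi\circ l$. Since $\rho(|l|\le8)\ge1/2$,
$$\mathbb E_\rho\langle\nabla g(X),X-x\rangle=\mathbb E_\rho[\chi'(l)(l-D)]\le-(D-10)/40 .$$
By (A.1) and (4.1),
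$$\frac{D-10}{40}\le\Gamma+\mathbb E_\rho\langle H(x),X-x\rangle_-\le2\Gamma+\langle H(x),x-\bar x\rangle .$$
This proves (4.3).

At $x=\bar x/2$, (4.3) and (A3) give $|S^{-1}(\bar x/2-c)|\le90\Gamma+40b$. We also have $|S^{-1}(\bar x-c)|\le1$. The identity $c=(\bar x-c)-2(\bar x/2-c)$ now gives the bound on $|S^{-1}c|$.

**Proof of (4.4).** Choose a final test point $z$ that maximizes $\langle H(x),z-c\rangle$. By monotonicity,
$$\frac{|S^\top H(x)|}{4d^{3/2}}\le\langle H(x),z-c\rangle\le\langle H(x),x-c\rangle+\langle H(z),z-x\rangle .$$
The stopping rule gives $|S^\top H(z)|\le8d\Gamma$, and $|S^{-1}(z-x)|\le1+|S^{-1}(x-c)|$. $\square$

## Appendix B. Local Error Tools

We use the setting of Proposition 2 and the coordinates $y=M_r^{-1/2}x$, in an eigenbasis of $SS^\top$. Let $s_i^2$ be the eigenvalues, and put
$$w_i=(s_i^2+r^2)^{1/2},\qquad a=M_r^{-1/2}c .$$
Write $\operatorname{div}_fF=\operatorname{div}F-\langle f,F\rangle$ and $\mathcal L\varphi=\operatorname{div}_f\nabla\varphi$.

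All expectations are taken under a fixed admissible law, and $v$ denotes its current in the new coordinates. By (2.2) and (4.2),
$$\mathbb E\operatorname{div}_fF=\mathbb E\langle v,F\rangle\quad(F\in C_c^1),\qquad\mathbb E|v|^2\le\sigma^2,\qquad\mathbb E|y_i-a_i|\le4w_i. \tag{B.1}$$
Let $\varphi=\varphi_s=P_s^r\psi$ for $0\le s\le\tau$. By (2.1), $|\nabla\varphi|\le2$.

**Lemma B.1 (Derivatives in thin directions).** *For every $i$,*
$$\int_0^\tau\mathbb E(\partial_i\varphi_s)^2\,ds\lesssim\sqrt{w_i}.$$

*Proof.* **Step 1.** For $s>0$,
$$\begin{aligned}
\frac d{ds}\mathbb E[\zeta^2|\nabla\varphi|^2]&=-2\mathbb E[\zeta^2(\mathcal L\varphi)^2]+2\mathbb E\big[\zeta\,\mathcal L\varphi\,\langle\zeta v-2\nabla\zeta,\nabla\varphi\rangle\big]\\
&\le-\mathbb E[\zeta^2(\mathcal L\varphi)^2]+4(\sigma+1)^2 .
\end{aligned}$$
The equality needs only $\varphi\in C^{1,2}$. To obtain it, write the increment between times $s$ and $t$ as $\mathbb E[\zeta^2\langle\nabla(\varphi_t-\varphi_s),\nabla(\varphi_t+\varphi_s)\rangle]$, integrate by parts with (B.1), divide by $t-s$ and let $t\to s$.

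Integrating in time and removing the cutoff gives $\int_0^\tau\mathbb E(\mathcal L\varphi)^2ds\lesssim1$.

**Step 2.** For smooth $\varphi$, Bochner's identity reads
$$\|\nabla^2\varphi\|^2+\langle Df\,\nabla\varphi,\nabla\varphi\rangle-(\mathcal L\varphi)^2=\operatorname{div}_f\big(\nabla^2\varphi\,\nabla\varphi-(\mathcal L\varphi)\nabla\varphi\big).$$
Multiply by $\zeta^2$, and use (B.1) and (A2):
$$\mathbb E[\zeta^2\|\nabla^2\varphi\|^2]\le\mathbb E[\zeta^2(\mathcal L\varphi)^2]+4K+\mathbb E\big[\zeta\,\langle\zeta v-2\nabla\zeta,\ \nabla^2\varphi\,\nabla\varphi-(\mathcal L\varphi)\nabla\varphi\rangle\big].$$
This inequality involves only two derivatives, so it extends to our $\varphi$ by mollification. Young's inequality absorbs the Hessian on the right. Removing the cutoff and using Step 1 gives $\int_0^\tau\mathbb E\|\nabla^2\varphi\|^2ds\lesssim1$.

**Step 3.** For $\varrho>0$, let $\chi(t)=\varrho t/(\varrho+|t|)$. Then $|\chi|\le\varrho$ and $\chi'(t)\ge1-2|t|/\varrho$. The bounded field $F=\chi(y_i-a_i)\,\partial_i\varphi\,\nabla\varphi$ satisfies
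$$\operatorname{div}_fF=\chi'\,(\partial_i\varphi)^2+\chi\,\big(\partial_i\varphi\,\mathcal L\varphi+\langle\nabla\partial_i\varphi,\nabla\varphi\rangle\big).$$
For almost every $s$, Steps 1 and 2 allow us to apply (B.1) to $\zeta F$ and remove the cutoff. This gives
$$\mathbb E(\partial_i\varphi)^2\le\varrho\big(4\sigma+2\mathbb E|\mathcal L\varphi|+2\mathbb E\|\nabla^2\varphi\|\big)+32w_i/\varrho .$$
Integrate over $[0,\tau]$ and take $\varrho=\sqrt{w_i}$. $\square$

### Proof of Proposition 2

Write $M_r^{-1/2}M_{r'}M_r^{-1/2}=I+\Theta$. The matrix $\Theta$ is diagonal, with $I+\Theta\preceq256I$ and
$$0\le\Theta_i=\frac{r^2-r'^2}{s_i^2+r'^2}\le\frac{256\,r^2}{w_i^2}.$$
Since $w_i\ge r$, Lemma B.1 gives
$$\int_0^\tau\mathbb E|\Theta\nabla\varphi|^2ds\lesssim\sum_ir^4w_i^{-7/2}\lesssim\sqrt r=\tau^2. \tag{B.2}$$

In our coordinates, the norm $|\cdot|_{r'}$ is $y\mapsto|(I+\Theta)^{-1/2}y|$. Therefore
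$$\psi'(y)=\psi\big(a+(I+\Theta)^{-1/2}(y-a)\big)$$
belongs to $\mathcal B_{r'}$. Since $1-(1+\Theta_i)^{-1/2}\le r^2/w_i^2$, (B.1) gives
$$\mathbb E|\psi-\psi'|\le4dr,\qquad\mathbb E(\psi-\psi')^2\le8dr .$$

Let $\varphi'_s=P_s^{r'}\psi'$ and $u_s=\varphi_s-\varphi_s'$. The generator of $P^{r'}$ is $\operatorname{div}_f((I+\Theta)\nabla\,\cdot\,)$. Hence $\partial_su=\operatorname{div}_fJ$, where
$$J=\nabla\varphi-(I+\Theta)\nabla\varphi'=(I+\Theta)\nabla u-\Theta\nabla\varphi .$$
By (2.1), $|J|\le34$. Solving for $\nabla u$ and using Young's inequality gives
$$2\langle\nabla u,J\rangle\ge\tfrac1{256}|J|^2-|\Theta\nabla\varphi|^2 .$$

Apply (B.1) to $\zeta uJ$, integrate in time and remove the cutoff. For $t\le\tau$,
$$\mathbb Eu_t^2+\frac1{256}\int_0^t\mathbb E|J|^2ds\le8dr+\int_0^t\mathbb E|\Theta\nabla\varphi|^2ds+68\sigma\int_0^t(\mathbb Eu_s^2)^{1/2}ds .$$
Let $U=\sup_{t\le\tau}(\mathbb Eu_t^2)^{1/2}$, which is at most $2$. By (B.2), $U^2\le Q^C\tau^2+68\sigma\tau U$. Hence $U\lesssim\tau$, and consequently $\int_0^\tau\mathbb E|J|^2ds\lesssim\tau^2$.

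Finally, apply (B.1) to $\zeta J$ in the same way:
$$|\mathbb Eu_\tau|\le\mathbb E|u_0|+\int_0^\tau|\mathbb E\langle v,J\rangle|\,ds\le4dr+\sigma\sqrt\tau\Big(\int_0^\tau\mathbb E|J|^2ds\Big)^{1/2}\lesssim\tau^{3/2}.\qquad\square$$

## Appendix C. Proof of Proposition 4

In this appendix, $\lesssim$ hides a factor $(Q/r)^C$. We may assume that $\lambda$ is smaller than a sufficiently large fixed power of $r/Q$, since otherwise there is nothing to prove.

We again use the coordinates $y=M_r^{-1/2}x$. The starting point satisfies $|y_0|\le1/r$, and $|a|=|c|_r\lesssim1$. Since $M_r\preceq r^{-2}SS^\top$, $|x|\le|y|$ and $|S^{-1}(x-c)|\le|y-a|/r$, inequality (4.4) gives
$$|f(y)|\le\alpha\langle f(y),y-a\rangle+\beta(1+|y|^2) \tag{C.1}$$
with $\alpha=4d^{3/2}/r$ and $\beta\lesssim1$.

**Step 1: the integrated drift.** Let $X$ be the exact solution started at $y_0$. Itô's formula and (A3) give $\mathbb E|X_t|^2\lesssim1$ for $t\le T$. Applying it to $|X_t-a|^2$ and using (C.1), with localization, gives
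$$\mathbb E\int_0^T|f(X_t)|\,dt\lesssim1 .$$

Let $(Y_n)$ be the scheme without its cap on the number of steps, realized as
$$Y_{n+1}=Y_n-\gamma_nf(Y_n)+\sqrt2(B_{t_{n+1}}-B_{t_n}).$$
Set $V_n=\mathbb E\sum_{k<n}\gamma_k|f(Y_k)|$. Since $\gamma_k|f(Y_k)|\le\lambda$, this is finite. For every point $p$ and every stopping index $N\le n$, expanding the square gives
$$\mathbb E|Y_N-p|^2+2\mathbb E\sum_{k<N}\gamma_k\langle f(Y_k),Y_k-p\rangle\le|y_0-p|^2+2dT+\lambda V_n. \tag{C.2}$$

Take $p=0$ and $N=n\wedge\min\{k:t_{k+1}>t\}$. This is a stopping index because $t_{k+1}$ is known at step $k$. Using (A3) and integrating over $t\in[0,T)$, we obtain
$$\mathbb E\sum_{k<n}\gamma_k|Y_k|^2\lesssim1+\lambda V_n .$$
Now take $p=a$ and $N=n$ in (C.2). By (C.1), $V_n\lesssim1+\lambda V_n$. Since $\lambda$ is small, $\sup_nV_n\lesssim1$.

Every step except the last satisfies $\gamma_k(1+|f(Y_k)|)=\lambda$. The expected number of steps is therefore $\lesssim1/\lambda$, and the cap is reached with probability $\lesssim\lambda$. We may ignore it from now on.

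**Step 2: a shifted process.** We use a coupling by change of measure [25, 2], which avoids a factor $e^{KT}$. For $t\in[t_n,t_{n+1})$, let
$$\bar Y(t)=Y_n,\qquad Y(t)=Y_n-(t-t_n)f(Y_n)+\sqrt2(B_t-B_{t_n}).$$
Define $Z$ by $Z_0=y_0$ and
$$dZ_t=-f(Z_t)\,dt-(2K+1)\big(Z_t-Y(t)\big)\mathbf 1_{\{t<\vartheta\}}dt+\sqrt2\,dB_t .$$
Here $\vartheta$ is the minimum of $T$ and the first time at which one of the following holds:
$$|Y(t)-\bar Y(t)|\ge\lambda^{1/3},\qquad\int_0^t|f(\bar Y(s))|\,ds\ge\lambda^{-1/9},\qquad\int_0^t|f(Z_s)|\,ds\ge\lambda^{-1/9}.$$

Before time $\vartheta$, the difference $\Delta=Z-Y$ satisfies, by (A2),
$$\tfrac d{dt}|\Delta|^2\le-2|\Delta|^2+4K\lambda^{2/3}+2\lambda^{1/3}\big(|f(Z)|+|f(\bar Y)|\big).$$
Hence, almost surely,
$$|\Delta_\vartheta|^2+\int_0^\vartheta|\Delta_t|^2dt\lesssim\lambda^{2/9}.$$
By Girsanov's theorem and Pinsker's inequality, the path laws of $Z$ and $X$ are at total variation distance $\lesssim\lambda^{1/9}$.

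We now bound $\mathbb P(\vartheta<T)$. The first stopping condition requires a Brownian oscillation of at least $\lambda^{1/3}/4$ within time $\lambda$. By eighth moments and a union bound, it has probability $\lesssim\lambda^{-1}\lambda^4\lambda^{-8/3}=\lambda^{1/3}$. The second has probability $\lesssim\lambda^{1/9}$ by Step 1. So does the third, by Step 1 and the comparison of path laws.

Thus $|Z_T-Y(T)|\lesssim\lambda^{1/9}$ outside an event of probability $\lesssim\lambda^{1/9}$. After adding independent noise $\lambda^{1/18}\xi$, the laws of $Y(T)$, $Z_T$ and $X_T$ are all within $\lesssim\lambda^{1/18}$ of each other in total variation. This bounds the first term in the proposition.

**Step 3: the added noise.** Let $\rho$ be admissible. Identity (2.2) with $F=\zeta\cdot(x-c)$ gives $\mathbb E_\rho[\zeta\langle H(X),X-c\rangle]\lesssim1$. By (4.4), (4.5) and monotone convergence, $\mathbb E_\rho|f|\lesssim1$.

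In the coordinates $y$, the distributional gradient of $\rho$ is $-(f+v)\rho$, which therefore has total mass $\lesssim1$. Translation by a vector $z$ changes $\rho$ by $\lesssim|z|$ in total variation. Averaging over $z=\lambda^{1/18}\xi$ bounds the second term. $\square$

## Appendix D. Proofs of the Lower Bounds

In the steady state, the drift (3.1) dissipates energy at a mean rate of at most $d$. A typical state therefore cannot lie on an orbit of the rotation that enters a steep part of $W$, even briefly.

**Lemma D.1.** *Let $h$ have the form (3.1), where $W\in C^2$ is convex and vanishes on $\mathbb B$. For $\tau>0$ and $0<\varsigma\le1$, let*
$$\Omega=\Big\{x:\ \int_0^\tau\ \inf_{|y-e^{-tA}x|\le1}W(y)\,dt\ge\varsigma\Big\}.$$
*Then $\pi_h(\Omega)\le13\tau d/\varsigma$.*

*Proof.* Convexity and $W|_{\mathbb B}=0$ give $W\ge0$ and $\langle\nabla W(x),x\rangle\ge W(x)+|\nabla W(x)|$. Hence
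$$\mathbb E_{\pi_h}\big[|X|^2+W+|\nabla W|\big]\le d .$$
The stationary process satisfies
$$e^{tA}X_t-X_0=-\int_0^te^{sA}\big(X_s+\nabla W(X_s)\big)ds+\sqrt2\int_0^te^{sA}dB_s .$$
Since $e^{tA}$ is orthogonal, the inequalities of Markov and Doob give
$$\mathbb P\Big(\sup_{t\le\tau}|X_t-e^{-tA}X_0|>1\Big)\le4\tau d+8\tau d .$$
Outside this event, $X_0\in\Omega$ implies $\int_0^\tau W(X_t)\,dt\ge\varsigma$. The latter has probability at most $\tau d/\varsigma$. $\square$

### D.1. Proof of Theorem 3

Put $\nu=\eta/5$. For a large integer $N$, set
$$m=\lceil4\nu^{-2}\log N\rceil,\qquad d=2m,\qquad\tau=d^{-2},\qquad\omega=2\pi N/\tau .$$
Identify $\mathbb R^d$ with $\mathbb C^m$. All limits below are taken as $N\to\infty$.

**The rotation.** Choose $k_1,\dots,k_m\in\{0,\dots,N-1\}$ such that
$$\frac1m\sum_{j=1}^m\cos(2\pi k_js/N)\le\nu\qquad(1\le s<N). \tag{D.1}$$
This is the usual random construction of a small-bias set [1]. For independent uniform $k_j$, Hoeffding's inequality bounds each failure probability by $e^{-m\nu^2/2}\le N^{-2}$, so such a choice exists. Let $A$ multiply the $j$-th complex coordinate by $2\pi\mathrm ik_j/\tau$. Its operator norm is at most $\omega$.

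**The potentials.** Fix a smooth convex function $p$ with $p(t)=0$ for $t\le0$ and $p(t)=t-\frac12$ for $t\ge1$. Then $0\le p'\le1$ and $p(t)\ge t-\frac12$. Set
$$u=(1-\nu)\sqrt{2\log N},\qquad\delta=\frac{u-1}{(1+\nu)\sqrt d},\qquad w(x)=p(\delta|x|-u+1).$$
For $\theta\in\mathbb C^m$ with $|\theta_j|=m^{-1/2}$ for all $j$, define
$$W_0=\omega w,\qquad W_\theta(x)=\omega\Big[w(x)+p\big(\langle\theta,x\rangle-u-w(x)\big)\Big].$$

The map $(s,t)\mapsto t+p(s-t)$ is convex and nondecreasing in $t$, so $W_\theta$ is convex. All these potentials are smooth, vanish on $\mathbb B$, and have Hessian at most $C\omega$ in operator norm. Let $\pi_0$ and $\pi_\theta$ be the corresponding invariant laws. By (2.3), their entropy production is at most $\omega^2d$.

Take $N$ maximal subject to $C\omega\sqrt d\le\sigma$, with $C$ large enough. Then property 1 holds, $N=\sigma^{1-o(1)}$, and $d\le C_\eta\log\sigma$.

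**The invariant laws are almost disjoint.** Let $t_s=s\tau/N$, and define
$$D_\theta=\Big\{x:\ |x|\le2\sqrt d,\ \ \max_{0\le s<N}\langle\theta,e^{-t_sA}x\rangle\ge u+4\Big\}.$$
For standard Gaussian $x$, the variables $\langle\theta,e^{-t_sA}x\rangle$ are standard normal, and their correlations are at most $\nu$ by (D.1). By Slepian's inequality, their maximum stochastically dominates $\sqrt\nu\,g+\sqrt{1-\nu}\max_{s}g_s$, where $g,g_0,\dots,g_{N-1}$ are independent standard normals. Since $\sqrt{1-\nu}>1-\nu$, the set $D_\theta$ has Gaussian measure $1-o(1)$.

The function $W_0$ is radial, so $\pi_0\propto e^{-|x|^2/2-W_0}$. It is nonnegative and vanishes for $|x|\le(1+\nu)\sqrt d$. Thus $\pi_0$ is within $o(1)$ of the standard Gaussian law, and $\pi_0(D_\theta)=1-o(1)$.

Now let $x\in D_\theta$, and let $s$ attain the maximum. On the interval $[t_s,t_s+1/(2\omega\sqrt d)]\subset[0,\tau]$, the point $e^{-tA}x$ moves by at most $1$. Every $y$ within distance $1$ of it has $\langle\theta,y\rangle\ge u+2$, and hence $W_\theta(y)\ge\omega$. Lemma D.1 with $\varsigma=1/(2\sqrt d)$ gives $\pi_\theta(D_\theta)\le26/\sqrt d$. Therefore, uniformly in $\theta$,
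$$\mathrm{TV}(\pi_0,\pi_\theta)=1-o(1). \tag{D.2}$$

**The drifts are hard to distinguish.** If $\langle\theta,x\rangle\le\delta|x|$, then $\langle\theta,x\rangle-u-w(x)\le-\frac12$. In that case $W_\theta=W_0$ in a neighbourhood of $x$.

Give the coordinates of $\theta$ independent uniform phases. For a uniform phase $\phi$ we have $\mathbb Ee^{t\cos\phi}\le e^{t^2/4}$. So, for each fixed $x$ and all large $N$,
$$\mathbb P\big(\langle\theta,x\rangle>\delta|x|\big)\le e^{-\delta^2d/2}\le N^{-(1-4\nu)} .$$

Run the algorithm with $W_0$. Its query points do not depend on $\theta$. By a union bound, the run with $W_\theta$ and the same internal randomness is identical, except with probability at most $\sigma^{1-5\nu}N^{-(1-4\nu)}=o(1)$. Hence, for some $\theta$, the two output laws are within $o(1)$ of each other. By (D.2), one of them is at distance at least $\frac12-o(1)$ from its target. $\square$

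### D.2. Proof of Theorem 4

We reduce from MAX-CUT. The input is a graph on $n$ vertices and an integer $1\le k\le n^2$, and the question is whether some cut has at least $k$ edges.

Let $C_0$ be a large absolute integer, and set
$$N=40k,\qquad\nu=1/N,\qquad m=(C_0nk)^3,\qquad D=nm,\qquad d=2D .$$
For $x=(x_{ij})\in\mathbb C^{n\times m}$, define
$$p_i(x)=\frac1m\sum_j\operatorname{Re}x_{ij},\qquad a_i(x)=\frac1m\sum_j|x_{ij}|,\qquad q(x)=\sum_{\{i,i'\}\text{ edge}}(p_i-p_{i'})^2 .$$
Both $p_i$ and $a_i$ are $m^{-1/2}$-Lipschitz. Under the standard Gaussian law, $a_i$ has mean $\bar a=\sqrt{\pi/2}$.

Choose a rational $q_0$ within $1/10$ of $2\pi(k-\frac12)$, and let
$$W=\kappa(q-q_0)_+^3,\qquad\kappa=d^2N^D .$$
On $\mathbb B$ we have $q\le n/m<q_0$, so $W$ vanishes there. Number the complex coordinates $l=1,\dots,D$, and let $A$ multiply the $l$-th one by $\mathrm i\,d^2N^{l-1}$. All data have polynomial bit length.

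**Case 1: some cut has at least $k$ edges.** Represent it by signs $\epsilon_i=\pm1$, and put $\tau=2\pi/d^2$. Suppose that $\min_ia_i(x)\ge\bar a(1-\nu)$.

The $l$-th base-$N$ digit of $t/\tau$ determines the rotation angle of the $l$-th coordinate up to $2\pi/N$. Hence there is an interval in $[0,\tau]$, of length $\tau N^{-D}$, on which every $(e^{-tA}x)_{ij}$ is within angle $2\pi/N$ of the direction $\epsilon_i$. For $t$ in this interval and $|y-e^{-tA}x|\le1$,
$$\epsilon_ip_i(y)\ge\bar a(1-\nu)\cos(2\pi/N)-m^{-1/2}\ge\bar a(1-2\nu).$$
It follows that $q(y)\ge2\pi k(1-4\nu)\ge q_0+1$, so $W(y)\ge\kappa$. Since $\kappa\tau N^{-D}\ge1$, Lemma D.1 gives
$$\pi_h\big(\min_ia_i\ge\bar a(1-\nu)\big)\le26\pi/d\le1/10 .$$

**Case 2: every cut has at most $k-1$ edges.** A convex function on a box attains its maximum at a vertex. So whenever $\max_ia_i(x)\le\bar a(1+\nu)$,
$$q(x)\le2\pi(1+\nu)^2(k-1)<q_0 ,$$
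and $\nabla W(x)=0$.

Let $Z$ be the stationary solution of (SDE) with drift $x+Ax$. Its marginal law is standard Gaussian. The processes $|Z_{ij}|$ are independent, and each has the law of the modulus of a planar Ornstein–Uhlenbeck process. Therefore
$$\mathbb E|a_i(Z_t)-a_i(Z_s)|^4\le C|t-s|^2/m^2,\qquad\mathbb E|a_i(Z_t)-\bar a|^4\le C/m^2 .$$
Kolmogorov's criterion on unit intervals and a union bound give
$$\mathbb P\Big(\max_i\sup_{t\le\log d}|a_i(Z_t)-\bar a|>\bar a\nu/2\Big)\le\frac{Cn\log d}{m^2\nu^4}\le\frac1{20}.$$

Outside this event, $Z$ coincides up to time $\log d$ with the solution for the full drift $h$ that has the same initial value and noise. By (A4) and (2.1), the law of that solution at time $\log d$ is within $C/\sqrt d\le1/20$ of $\pi_h$. Hence
$$\pi_h\big(\min_ia_i\ge\bar a(1-\nu/2)\big)\ge9/10 .$$

A displacement of length $1$ changes $\min_ia_i$ by at most $m^{-1/2}\le\nu/10$. Comparing an approximation of this statistic at the output with $\bar a(1-3\nu/4)$ therefore decides the instance with probability at least $4/5$. $\square$
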